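# Iteration Counts of Benson's Algorithm and its Dual Variant for Generic Binary Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which feasible sets the dual variant of Benson's algorithm is known in advance to need no more iterations than the primal algorithm. We prove that this holds for every 0/1-polytope, provided that the objectives and the interior points are generic. The reason is a sharp inequality between the numbers of vertices and facets of the extended outcome set. For $p\geqq 2$ objectives with independent standard Gaussian coefficients, the cube is the unique 0/1-polytope in $\mathbb R^n$ with the largest expected number of nondominated extreme points. For independent coefficients in $[-1,1]$ with densities at most $\phi$, this expectation is at most $(89n\phi)^{p-1}$ for every 0/1-polytope. For bounded continuous variables and generic objectives, the inequality holds on average over a uniformly distributed right-hand side.

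**Keywords:** Multiobjective optimization, outer approximation, geometric duality, weight set decomposition, 0/1-polytope, random projection.

**MSC 2020 Classification:** 90C29, 90C27, 52B12, 60D05.

## 1 Introduction

Multiple objective linear programmes are commonly solved in objective space. The algorithm of Benson (1998) computes the extended outcome set $\mathcal P$ by cutting planes. Ehrgott et al. (2007) used geometric duality (Heyde and Löhne, 2008) to obtain a variant that works on a dual polyhedron $\mathcal D$ instead. Either algorithm delivers both polyhedra, so the user has to choose between them.

The experiments of Ehrgott et al. (2007) suggest the dual variant when $\mathcal P$ has fewer vertices than facets, which was so in six of their seven test problems. These two numbers, however, are available only after the problem has been solved. Later work has improved both algorithms and bounded their effort in terms of the output (Hamel et al., 2014; Bökler and Mutzel, 2015; Csirmaz, 2021; Bökler et al., 2021). We know of no result that compares the two numbers beforehand for three or more objectives. Are there feasible sets for which the choice can be made without looking at the objectives?

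For generic objectives, all 0/1-polytopes are of this kind. This covers assignment problems, spanning trees, flows with unit capacities and the convex hull of any other binary feasible set. Let $F$ be the number of facets of $\mathcal P$, and let $V_k$ be the number of nondominated extreme points for the first $k$ of the $p$ objectives. We prove that
$$F\geqq V_1+\dots+V_p,$$
and that equality occurs for every number of variables and objectives. With generic interior points, the dual variant therefore never needs more iterations than the primal algorithm. It needs strictly fewer if $p\geqq3$ and the ideal point is not attained. Neither the genericity of the objectives nor the restriction to binary variables can be dropped.

We also determine how large the expected number of dual iterations can be. For standard Gaussian objectives, the worst 0/1-polytope in $\mathbb R^n$ is the cube. This rests on the fact, proved below, that the cube has the largest expected number of vertices among all 0/1-polytopes after a Gaussian projection to any given dimension. For projections to the plane, Black and Criado (2024) obtained the bound $O(n)$.

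For independent coefficients in $[-1,1]$ with densities at most $\phi$, we bound the expected number of nondominated extreme points by $(89n\phi)^{p-1}$. The best earlier bound that we know for arbitrary binary feasible sets is $O(n^{2(p-1)}\phi^{p-1})$, for fixed $p$ and quasiconcave densities (Brunsch and Röglin, 2015). Unlike ours, that bound counts all nondominated points and allows one objective to be arbitrary.

Our results concern iteration counts. Running times also depend on the sizes of the intermediate polyhedra (Bremner, 1999), which we do not study.

Section 2 fixes the notation, and Section 3 expresses the iteration counts in terms of $\mathcal P$. The main inequality is proved in Section 4. Sections 5 and 6 treat random objectives. In Section 7 we extend the inequality, as a statement about averages, to bounded continuous variables. Section 8 contains examples.

## 2 Preliminaries

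We write $e^k$ for the $k$-th unit vector, $e$ for the all-ones vector, and $\operatorname{supp}z$ for the set of indices of the nonzero components of $z$. The subvector of $z$ with indices in $I$ is $z_I$, and $P_K$ consists of the rows of a matrix $P$ with indices in $K$. Interior, relative interior and vertex set are denoted by $\operatorname{int}$, $\operatorname{ri}$ and $\operatorname{vert}$.

Let $\mathcal X\subseteq\mathbb R^n$, $n\geqq1$, be a nonempty polytope. It is a *0/1-polytope* if $\operatorname{vert}\mathcal X\subseteq\{0,1\}^n$. Faces are nonempty, and $\mathcal X$ is one of its own faces. For a face $\mathcal G$ we use the following sets.

- $L(\mathcal G)$ is the linear space parallel to the affine hull of $\mathcal G$.
- $T(x,\mathcal G)$ is the cone generated by $\mathcal G-x$, where $x\in\operatorname{vert}\mathcal G$. It spans $L(\mathcal G)$.
- $N(\mathcal G)$ is the cone of all $c$ such that every point of $\mathcal G$ minimizes $c^Tx$ over $\mathcal X$. It spans $L(\mathcal G)^\perp$, and $c\in\operatorname{ri}N(\mathcal G)$ if and only if the set of minimizers equals $\mathcal G$.

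We minimize $Px$ over $\mathcal X$ with respect to the componentwise order, where $P\in\mathbb R^{p\times n}$ and $p\geqq2$. With $\lambda(v):=(v_1,\dots,v_{p-1},1-\sum_{k<p}v_k)^T$, the primal and dual extended outcome sets are
$$\mathcal P:=P(\mathcal X)+\mathbb R^p_{\geqq},\qquad
\mathcal D:=\Big\{v\in\mathbb R^p:\lambda(v)\geqq0,\ v_p\leqq\min_{x\in\mathcal X}\lambda(v)^TPx\Big\}.$$
Let $V$ and $F$ be the numbers of vertices and facets of $\mathcal P$. The vertices are the nondominated extreme points. The corresponding numbers for the first $k$ objectives are $V_k$ and $F_k$. Thus $V_p=V$, $F_p=F$ and $V_1=F_1=1$.

The weight set is $\Lambda:=\{\lambda\in\mathbb R^p:\lambda\geqq0,\ e^T\lambda=1\}$. For $\lambda\in\Lambda$, let $\mathcal G(\lambda)$ be the face of $\mathcal X$ on which $\lambda^TPx$ is minimal. Every $y\in\operatorname{vert}\mathcal P$ is of the form $Px$ with $x\in\operatorname{vert}\mathcal X$, and its *cell* in the weight set decomposition is
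$$\Lambda(y):=\{\lambda\in\Lambda:x\in\mathcal G(\lambda)\}.$$
A *node* is a vertex of a cell. We use geometric duality in the following form.

**Theorem 2.1 (Heyde and Löhne (2008); Ehrgott et al. (2007))**

(i) *The polyhedron $\mathcal D$ has dimension $p$ and $V+p$ facets. They are given by the $p$ inequalities $\lambda(v)\geqq0$ and by $v_p\leqq\lambda(v)^Ty$ for $y\in\operatorname{vert}\mathcal P$.*

(ii) *Every cell is a polytope of dimension $p-1$. The nodes are exactly the inner facet normals of $\mathcal P$, scaled to lie in $\Lambda$.*

Hence there are $V$ cells and $F$ nodes. Let $\lambda\in\Lambda$ and $K=\operatorname{supp}\lambda$. The face of $\mathcal P$ with normal $\lambda$ is the sum of $P(\mathcal G(\lambda))$ and the cone generated by the $e^k$ with $k\notin K$. Its dimension is $\dim P_KL(\mathcal G(\lambda))+p-|K|$. Therefore
$$\lambda\text{ is a node}\iff\dim P_KL(\mathcal G(\lambda))=|K|-1.\tag{1}$$
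This criterion involves only the objectives in $K$. The nodes with $\lambda_p=0$ are thus the nodes for the first $p-1$ objectives, and
$$F_p-F_{p-1}=|\{\lambda:\lambda\text{ is a node},\ \lambda_p>0\}|.\tag{2}$$

**Definition 2.2** The matrix $P$ is *generic* for $\mathcal X$ if $\dim\mathcal G(\lambda)<|\operatorname{supp}\lambda|$ for all $\lambda\in\Lambda$.

For $\lambda=e^k$ this says that objective $k$ has a unique minimizer. Genericity is preserved when objectives are deleted or renumbered. If it fails at $\lambda$, the rows of $P_K$ are linearly dependent as functions on $L(\mathcal G(\lambda))$, a space of dimension at least $|K|$. There are finitely many faces and sets $K$. So the matrices that are not generic lie in a proper algebraic subset of $\mathbb R^{p\times n}$, which has measure zero.

We also need a standard count of regions, see Zaslavsky (1975). It follows by adding the hyperplanes one at a time.

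**Lemma 2.3** *Let $\mathcal O$ be a nonempty, relatively open convex set, and let $h_1,\dots,h_r$ be affine functions on its affine hull. Call an index set $I$ active if the $h_i$, $i\in I$, have a common zero in $\mathcal O$. Suppose that their linear parts are linearly independent for every active $I$. Then the zero sets of the $h_i$ divide $\mathcal O$ into as many regions as there are active sets, the empty set included.*

## 3 The Number of Iterations

We consider the two algorithms in the form given by Ehrgott et al. (2007). They differ in their target and their initialization.

**Algorithm 1 (primal).** The target is $\mathcal P$. Choose $\hat p\in\operatorname{int}\mathcal P$ and start from $\mathcal S^0=y^I+\mathbb R^p_{\geqq}$, where $y^I$ is the ideal point.

**Algorithm 2 (dual).** The target is $\mathcal D$. Choose $\hat d\in\operatorname{int}\mathcal D$ and $x^0\in\mathcal G(\lambda(\hat d))$, and start from $\mathcal S^0=\{v:\lambda(v)\geqq0,\ v_p\leqq\lambda(v)^TPx^0\}$.

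*Iteration* $k$ of either algorithm selects a vertex $s^k$ of $\mathcal S^{k-1}$ outside the target. It finds the boundary point of the target on the segment from $s^k$ to the interior point. It then obtains $\mathcal S^k$ by adding an inequality that supports the target at this boundary point. The algorithm stops when no such vertex is left, and the current polyhedron then equals the target.

A cut may support the target in a face of low dimension. It is known that such redundant cuts can be avoided (Bökler and Mutzel, 2015; Csirmaz, 2021). We record the version that we need.

**Proposition 3.1** *If $\hat p$ and $\hat d$ lie outside certain finite unions of hyperplanes, then Algorithm 1 makes exactly $F-p$ iterations and Algorithm 2 exactly $V-1$. This holds for every choice of the vertices $s^k$.*

**Proof.** Let $\mathcal E$ be the finite set of points that arise as intersections of facet hyperplanes of the target. We exclude interior points in the affine hull of $\mathcal F\cup\{s\}$, where $s\in\mathcal E$ and $\mathcal F$ is a face of the target of dimension at most $p-2$. We also exclude those $\hat d$ for which $\lambda(\hat d)$ belongs to two cells. Then $Px^0\in\operatorname{vert}\mathcal P$. So $\mathcal S^0$ is described by $p+1$ facet inequalities of the target in Algorithm 2. In Algorithm 1 it is described by $p$ of them, since each $e^k$ is a node.

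Suppose that $\mathcal S^{k-1}$ is described by facet inequalities. Then $s^k\in\mathcal E$, so the boundary point found in iteration $k$ lies in the relative interior of a facet. The cut is the inequality of this facet, and it is new because $s^k$ violates it. At termination all facet inequalities are present. The counts follow from Theorem 2.1 (i). $\square$

We call such interior points *generic*. The dual variant then needs no more iterations than the primal algorithm if and only if $F\geqq V+p-1$.

## 4 Weight Set Decomposition of Binary Problems

We assign a node to each cell and show that no node is used twice. The first step is to see that, at a node, a small change of the weights can act as a change in the cost of a single variable.

**Lemma 4.1** *Let $P$ be generic for a polytope $\mathcal X$. Let $\lambda$ be a node, $L=L(\mathcal G(\lambda))$ and $i\in\{1,\dots,n\}$. Then there is $\delta\in\mathbb R^p$ with*
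$$\operatorname{supp}\delta\subseteq\operatorname{supp}\lambda,\qquad e^T\delta=0,\qquad\delta^TPz=z_i\ \text{ for all }z\in L.\tag{3}$$
*For every such $\delta$ and all sufficiently small $\varepsilon>0$, we have $\lambda\pm\varepsilon\delta\in\Lambda$, and $\mathcal G(\lambda\pm\varepsilon\delta)$ is the set of minimizers of $\pm x_i$ over $\mathcal G(\lambda)$.*

**Proof.** Let $K=\operatorname{supp}\lambda$. By (1) we have $\dim P_KL=|K|-1$, and by genericity $\dim L\leqq|K|-1$. Hence $P_K$ is injective on $L$. So there is $\eta$ with $\operatorname{supp}\eta\subseteq K$ and $\eta^TPz=z_i$ on $L$. Since $\lambda^TPz=0$ on $L$, the vector $\delta=\eta-(e^T\eta)\lambda$ satisfies (3).

For small $\varepsilon$, the first two conditions in (3) give $\lambda\pm\varepsilon\delta\in\Lambda$, and vertices outside $\mathcal G(\lambda)$ remain nonoptimal. On $\mathcal G(\lambda)$ the new objective equals $\pm\varepsilon x_i$ up to a constant. $\square$

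The *top* of a cell is its lexicographically largest point, where $\lambda_p$ is compared first, then $\lambda_{p-1}$, and so on. The top is a vertex of the cell, hence a node. It satisfies $\lambda_p>0$, because the cell has dimension $p-1$.

Counting regions by their extreme vertices is a classical device for hyperplane arrangements (Matoušek, 2002). A weight set decomposition is in general not an arrangement. What we use instead is that any two vertices of a 0/1-polytope lie on distinct parallel supporting hyperplanes, the property studied by Danzer and Grünbaum (1962).

**Proposition 4.2** *If $P$ is generic for a 0/1-polytope $\mathcal X$, then distinct cells have distinct tops.*

**Proof.** Suppose that $\lambda$ is the top of distinct cells $\Lambda(Px)$ and $\Lambda(Px')$, where $x,x'\in\operatorname{vert}\mathcal X$. Then $x,x'\in\mathcal G(\lambda)$, and we may assume that $x_i=0$ and $x'_i=1$ for some $i$. Take $\delta$ from Lemma 4.1. It is nonzero, since $\delta^TP(x'-x)=1$.

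Over $\mathcal G(\lambda)$, the $i$-th coordinate is minimal at $x$ and maximal at $x'$. For small $\varepsilon>0$ we obtain
$$\lambda+\varepsilon\delta\in\Lambda(Px)\quad\text{and}\quad\lambda-\varepsilon\delta\in\Lambda(Px').$$
One of these two weights is lexicographically larger than $\lambda$, a contradiction. $\square$

**Theorem 4.3** *If $P$ is generic for a 0/1-polytope $\mathcal X$, then*
$$F\geqq V_1+V_2+\dots+V_p.\tag{4}$$

**Proof.** Proposition 4.2 and (2) give $F_p-F_{p-1}\geqq V_p$. Applied to the first $k$ objectives, they give $F_k-F_{k-1}\geqq V_k$ for $2\leqq k\leqq p$. We add these inequalities and use $F_1=V_1$. $\square$

**Corollary 4.4** *Let $P$ be generic for a 0/1-polytope, and let the interior points be generic. Then Algorithm 2 makes at most as many iterations as Algorithm 1. If $y^I\notin\mathcal P$, it saves at least $p-2$ iterations.*

**Proof.** Since $V_k\geqq1$, inequality (4) gives $F-p\geqq V-1$, and Proposition 3.1 applies. If $y^I\notin\mathcal P$, the unique minimizers of two of the objectives differ. We number these objectives 1 and 2. Then $V_k\geqq2$ for all $k\geqq2$, and (4) gives $F-p\geqq(V-1)+(p-2)$. $\square$

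Inequality (4) cannot be improved for any number of variables and objectives.

**Proposition 4.5** *For all $n\geqq1$ and $p\geqq2$ there is a matrix $P$, generic for $[0,1]^n$, such that*
$$V_k=\sum_{j<k}\binom nj\quad(1\leqq k\leqq p),\qquad F=\sum_{j<p}(p-j)\binom nj=V_1+\dots+V_p.$$

**Proof.** We construct rows $P_1,\dots,P_p$ with the following property. For every set $I$ of $j$ variables, $1\leqq j<p$, the restrictions of $P_1,\dots,P_j$ to $I$ form a basis of $\mathbb R^I$, and the restriction of each $P_k$ with $k>j$ has only negative coefficients in this basis.

Let $Q_k=(1^{k-1},2^{k-1},\dots,n^{k-1})$ and define successively
$$P_k=Q_k-\sum_{l<k}M_k^{\,k-l}P_l.$$
The first $j$ rows have the same span as $Q_1,\dots,Q_j$, so the basis property follows from the Vandermonde determinant. For $l\leqq j<k$, the coefficient of $P_l$ in the restriction of $P_k$ is a polynomial in $M_k$ with leading term $-M_k^{\,k-l}$. It is negative for all $I$ if $M_k$ is large. The property survives small perturbations, so we may take $P$ generic.

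Let $\Lambda_I=\{\lambda\in\Lambda:(P^T\lambda)_I=0\}$. By genericity, $\Lambda_I=\emptyset$ if $|I|\geqq p$. If $|I|=j<p$, the equations express $\lambda_1,\dots,\lambda_j$ as combinations of $\lambda_{j+1},\dots,\lambda_p$ with positive coefficients. Thus $\Lambda_I$ is a simplex with $p-j$ vertices that meets $\operatorname{ri}\Lambda$.

For the cube, the cells are the closures of the regions into which the hyperplanes $(P^T\lambda)_i=0$ divide $\operatorname{ri}\Lambda$. Lemma 2.3 yields the value of $V_p$, and in the same way that of every $V_k$. Each node $\lambda$ is a vertex of $\Lambda_I$, where $I$ indexes the zero components of $P^T\lambda$. Hence $F\leqq\sum_{j<p}(p-j)\binom nj$, and Theorem 4.3 gives equality. $\square$

In these examples $F/V\to1$ as $n\to\infty$ with $p$ fixed. For $n=1$ the saving in Corollary 4.4 is exactly $p-2$.

## 5 Gaussian Objectives

We now bound the expected value of $V$, and hence the expected number of dual iterations. The solid angle of a polyhedral cone $\mathcal C$ is
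$$\omega(\mathcal C):=\int_{\mathcal C}\exp(-\pi\|z\|^2)\,dz,$$
where we integrate within the linear span of $\mathcal C$. Every linear space, including $\{0\}$, has angle 1. We set
$$a_j(\mathcal X):=\sum_{\dim\mathcal G=j}\ \sum_{x\in\operatorname{vert}\mathcal G}\omega(T(x,\mathcal G))\,\omega(N(\mathcal G)),$$
where $\mathcal G$ runs over faces of $\mathcal X$ and empty sums are zero. These sums occur in the formula of Affentranger and Schneider (1992) for random projections.

The terms of $a_j$ that belong to a fixed vertex $x$ add up to the $(n-j)$-th conic intrinsic volume of $N(x):=N(\{x\})$. The next lemma is therefore the conic Crofton formula, summed over the vertices. For $k\geqq n$ it reduces to the Gauss–Bonnet relation. Both can be found in Schneider and Weil (2008, Section 6.5).

**Lemma 5.1** *Let $\mathcal X$ be a polytope with more than one point, and let $\mathcal L_k$ be the span of $k\geqq1$ independent standard Gaussian vectors in $\mathbb R^n$. Then*
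$$\sum_{x\in\operatorname{vert}\mathcal X}\operatorname{Prob}\big(N(x)\cap\mathcal L_k\neq\{0\}\big)=2\big(a_{k-1}(\mathcal X)+a_{k-3}(\mathcal X)+\cdots\big).$$

The key estimate is the following. It would also be a consequence of Conjecture 1.1 of Dospolova (2021), whose discrete intrinsic volumes of a 0/1-polytope are the sums $a_j$ with additional lattice determinants as factors. We prove it directly.

**Proposition 5.2** *Every 0/1-polytope $\mathcal X\subseteq\mathbb R^n$ satisfies $a_j(\mathcal X)\leqq\binom nj$ for $0\leqq j\leqq n$. If $\mathcal X\neq[0,1]^n$, then $a_1(\mathcal X)<n$.*

**Proof.** Fix a set $I$ of $j$ coordinates with complement $J$, and define
$$\Theta_I:\mathbb R^n\times\mathbb R^n\to\mathbb R^I\times\mathbb R^J,\qquad\Theta_I(z,c):=(z_I,c_J).$$
For a face $\mathcal G$ of dimension $j$, let the columns of $U$ and $U'$ be orthonormal bases of $L(\mathcal G)$ and $L(\mathcal G)^\perp$. Put $\kappa_I(\mathcal G):=(\det U_I)^2$. Complementary minors of an orthogonal matrix have the same absolute value, so $|\det U'_J|=|\det U_I|$. Hence the restriction of $\Theta_I$ to the $n$-dimensional space $L(\mathcal G)\times L(\mathcal G)^\perp$ multiplies volumes by $\kappa_I(\mathcal G)$.

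If $\kappa_I(\mathcal G)>0$ and $x\in\operatorname{vert}\mathcal G$, we consider the open cone
$$\mathcal C(x,\mathcal G):=\Theta_I\big(\operatorname{ri}T(x,\mathcal G)\times\operatorname{ri}N(\mathcal G)\big).$$
Since $\Theta_I$ does not increase norms, a change of variables gives
$$\int_{\mathcal C(x,\mathcal G)}\exp(-\pi\|w\|^2)\,dw\ \geqq\ \kappa_I(\mathcal G)\,\omega(T(x,\mathcal G))\,\omega(N(\mathcal G)).\tag{5}$$

We claim that these open cones are pairwise disjoint. Suppose that $(z,c)$ and $(z',c')$ yield a common point of $\mathcal C(x,\mathcal G)$ and $\mathcal C(x',\mathcal G')$. Then $z_I=z'_I$ and $c_J=c'_J$. For small $\varepsilon>0$ we have
$$w:=x+\varepsilon z\in\operatorname{ri}\mathcal G,\qquad w':=x'+\varepsilon z'\in\operatorname{ri}\mathcal G'.$$
As $\kappa_I(\mathcal G)>0$, no coordinate $i\in I$ is constant on $\mathcal G$, and so $0<w_i<1$. Thus $z_i>0$ if $x_i=0$, and $z_i<0$ if $x_i=1$. The same holds for $z'$ and $x'$. It follows that $x_I=x'_I$ and $w_I=w'_I$.

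Now $c-c'$ vanishes on $J$ and $w'-w$ vanishes on $I$. Therefore
$$c^T(w'-w)+c'^T(w-w')=0.$$
Both terms are nonnegative, because $w$ is optimal for $c$ and $w'$ is optimal for $c'$. So both are zero, which means $w'\in\mathcal G$ and $w\in\mathcal G'$. Each of the two faces contains a relative interior point of the other, hence $\mathcal G=\mathcal G'$. The projection to the coordinates in $I$ is injective on $\mathcal G$, so $x=x'$. This proves the claim.

The left-hand sides of (5) thus add up to at most 1, and
$$\sum_{\dim\mathcal G=j}\ \sum_{x\in\operatorname{vert}\mathcal G}\kappa_I(\mathcal G)\,\omega(T(x,\mathcal G))\,\omega(N(\mathcal G))\leqq1.$$
The Cauchy–Binet formula gives $\sum_{|I|=j}\kappa_I(\mathcal G)=1$. Summing over $I$, we obtain $a_j(\mathcal X)\leqq\binom nj$.

Finally, $a_1(\mathcal X)$ is the sum of $\omega(N(\mathcal G))$ over all edges $\mathcal G$. Multiplying each term by the length of the edge, which is at least 1, gives the first intrinsic volume of $\mathcal X$. This is a fixed multiple of the mean width. It equals $n$ for the cube and is smaller for every polytope properly contained in the cube. $\square$

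To pass from projections to extended outcome sets we change the signs of the objectives. Brunsch et al. (2014) use such reflections to bound the number of nondominated points from below. Here they give an identity.

**Theorem 5.3** *Let $\mathcal X\subseteq\mathbb R^n$ be a 0/1-polytope.*

(i) *For $k\geqq1$, let $W_k$ be the number of vertices of the image of $\mathcal X$ under a $k\times n$ matrix with independent standard Gaussian entries. Then*
$$\mathbb E\,W_k\leqq2\sum_{i<k}\binom{n-1}i,$$
*with equality for $\mathcal X=[0,1]^n$.*

(ii) *If $p\geqq2$ and $P$ has independent standard Gaussian entries, then*
$$\mathbb E\,V\leqq2^{1-p}\sum_{r<p}\binom{n+p-1}r,\tag{6}$$
*with equality if and only if $\mathcal X=[0,1]^n$.*

**Proof.** If $\mathcal X$ is a point, both inequalities are strict, so we exclude this case. Almost surely the vertices of $\mathcal X$ have distinct images.

(i) The image of a vertex $x$ is a vertex if and only if the row space of the matrix meets $\operatorname{int}N(x)$. Since $0\notin\operatorname{int}N(x)$, Lemma 5.1 and Proposition 5.2 give
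$$\mathbb E\,W_k\leqq2\left(\binom n{k-1}+\binom n{k-3}+\cdots\right)=2\sum_{i<k}\binom{n-1}i.$$
For the cube, $W_k$ is the number of regions formed by $n$ linear hyperplanes in general position in $\mathbb R^k$. By Schläfli's formula (see Cover, 1965), this is the right-hand side. For any other $\mathcal X$ the inequality is strict when $k=2$, because $a_1(\mathcal X)<n$.

(ii) For a vertex $x$, the set $\mathcal O_x:=\{\lambda\in\mathbb R^p:P^T\lambda\in\operatorname{int}N(x)\}$ is open and convex and does not contain 0. The point $Px$ is a vertex of $\mathcal P$ if and only if $\mathcal O_x$ meets the open positive orthant. The distribution of $P$ is invariant under sign changes of rows. So $\mathcal O_x$ meets each of the $2^p$ open orthants with the same probability.

By Lemma 2.3, the number of open orthants met by $\mathcal O_x$ equals the number of sets $K$ for which $\mathcal O_x$ contains a vector with support in $K$. These are the nonempty sets $K$ for which the row space of $P_K$ meets $\operatorname{int}N(x)$. We sum over $x$ and take expectations to get
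$$\mathbb E\,V=2^{-p}\sum_{k=1}^p\binom pk\mathbb E\,W_k.$$
Inserting (i) and putting $l=p-k$ yields
$$\mathbb E\,V\leqq2^{1-p}\sum_{i+l<p}\binom pl\binom{n-1}i=2^{1-p}\sum_{r<p}\binom{n+p-1}r.$$
The statement on equality follows from the proof of (i). $\square$

The bound (6) equals $1+n/2$ for two objectives and $(n^2+5n+8)/8$ for three. If $e^Tx$ is constant on $\mathcal X$, as in the assignment problem, each objective may have its own mean and positive variance. This only translates and rescales $\mathcal P$.

**Remark 5.4** The cube is not in general the worst case for the primal algorithm. For some $\gamma>0$ and all large $n$ there are $n$-dimensional 0/1-polytopes in $\mathbb R^n$ with at least $(\gamma n/\log n)^{n/4}$ facets (Bárány and Pór, 2001). Let $p=n$ and let $P$ be Gaussian. The inner normal of a given facet is a positive combination of the rows of $P$ with probability $2^{-n}$, and by (1) it then yields a node. Hence
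$$\mathbb E\,F\geqq2^{-n}(\gamma n/\log n)^{n/4},\qquad\text{whereas}\quad V\leqq2^n.$$
For the cube, (1) shows that a node $\lambda$ is determined by the supports of $\lambda$ and $P^T\lambda$, so that $F\leqq4^n$.

## 6 Objectives with Bounded Densities

For fixed $p$, the bound (6) has order $n^{p-1}$. We show that this order persists for independent bounded coefficients with bounded densities. The argument treats one cost coefficient at a time, as does the isolation lemma of Mulmuley et al. (1987). The related question of how far a cost vector with Gaussian noise can move before the optimum changes is studied by Friedlander (2026).

Fix a linear order on $\operatorname{vert}\mathcal X$, and let $\operatorname{opt}(c)$ be the first vertex that minimizes $c^Tx$.

**Lemma 6.1** *Let $\mathcal X$ be a 0/1-polytope and $\varepsilon>0$. Let $c\in\mathbb R^n$ have independent components with densities at most $\rho$. Then*
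$$\mathbb E\,\big|\{\operatorname{opt}(c'):\|c'-c\|_\infty\leqq\varepsilon\}\big|\leqq(1+2\varepsilon\rho)^n.$$

**Proof.** The relation $\operatorname{opt}(c)=x$ is preserved if we raise $c_i$ where $x_i=0$ or lower $c_i$ where $x_i=1$. Let $Y_m$ be the number of vertices $x$ with
$$x=\operatorname{opt}\Big(c+\varepsilon\sum_{i\leqq m}(1-2x_i)e^i\Big).$$
By the preceding observation, $Y_n$ is the cardinality in the statement. We show that, for all fixed $c_{m+1},\dots,c_n$, the expectation of $Y_m$ over $c_1,\dots,c_m$ is at most $\beta_m:=(1+2\varepsilon\rho)^m$. We have $Y_0=1$.

Let $m\geqq1$ and fix $c_{m+1},\dots,c_n$. For $t\in\{0,1\}$, let $u_t(s)$ be the expected number of vertices with $x_m=t$ that are counted by $Y_{m-1}$ when $c_m=s$. By induction $u_0+u_1\leqq\beta_{m-1}$, and $u_0$ is nondecreasing. Hence
$$\begin{aligned}
\mathbb E\,Y_m&=\mathbb E\big[u_0(c_m+\varepsilon)+u_1(c_m-\varepsilon)\big]\\
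&\leqq\beta_{m-1}+\rho\int_{\mathbb R}\big(u_0(s+\varepsilon)-u_0(s-\varepsilon)\big)\,ds\\
&\leqq\beta_{m-1}+2\varepsilon\rho\,\beta_{m-1}=\beta_m.\qquad\square
\end{aligned}$$

**Theorem 6.2** *Let $\mathcal X\subseteq\mathbb R^n$ be a 0/1-polytope. Let all entries of $P$ be independent, with values in $[-1,1]$ and densities at most $\phi$. Then $\mathbb E\,V\leqq(89\,n\phi)^{p-1}$.*

**Proof.** Put $d=p-1$, $M=\lceil4pn\phi\rceil$ and $\varepsilon=2d/M$. The grid $\Lambda\cap\frac1M\mathbb Z^p$ has $\binom{M+d}d$ points. Given $\lambda\in\Lambda$, we round its first $d$ components down and adjust the last one. This gives a grid point $\lambda'$ with
$$\|P^T\lambda-P^T\lambda'\|_\infty\leqq\|\lambda-\lambda'\|_1\leqq\varepsilon.$$

A fixed grid point $\lambda'$ has a component of size at least $1/p$. So the components of $P^T\lambda'$ are independent with densities at most $p\phi$. Every vertex of $\mathcal P$ equals $P\operatorname{opt}(P^T\lambda)$ for some $\lambda\in\Lambda$. By Lemma 6.1,
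$$\mathbb E\,V\leqq\binom{M+d}d\Big(1+\frac{4dp\phi}M\Big)^n\leqq\Big(\exp(2)\,\frac{M+d}d\Big)^d.$$
Since $\phi\geqq1/2$, we have $M+d\leqq6pn\phi\leqq12dn\phi$. It remains to note that $12\exp(2)<89$. $\square$

The exponent of $n$ is best possible. For the cube, the proof of equality in (6) uses only sign symmetry and general position, so it applies to entries that are uniform on $[-1,1]$.

## 7 Continuous Variables

Inequality (4) can fail for a single linear programme, but it remains true on average. After shifting, scaling and adding slack variables, a linear programme with bounded variables has a feasible set of the form
$$\mathcal X(b):=\{x\in[0,1]^n:Ax=b\}.$$
We assume that $A\in\mathbb R^{m\times n}$ has rank $m\geqq1$, and we write $A_B$ for the submatrix with columns in $B$. The feasible right-hand sides form the zonotope $\mathcal Z:=A[0,1]^n$.

For every face $\mathcal G$ of every $\mathcal X(b)$, the space $L(\mathcal G)$ is one of the finitely many spaces
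$$L_S:=\{z:Az=0,\ \operatorname{supp}z\subseteq S\}.$$
So almost every $P$ is generic for all $\mathcal X(b)$, $b\in\mathcal Z$, at once.

For a face $\mathcal C$ of the cube, let $S(\mathcal C)$ be the set of coordinates that vary on it. The volume formula for zonotopes (Shephard, 1974) states that
$$\operatorname{vol}(A\mathcal C)=\sum_{B\subseteq S(\mathcal C),\,|B|=m}|\det A_B|.\tag{7}$$
Swan (2018) used zonotopes to show that $\mathcal X(b)$ has $2^{n-m}$ vertices on average. An earlier average-case study of multiple objective linear programmes is due to Haimovich (1983).

**Theorem 7.1** *Let $P$ be generic for all $\mathcal X(b)$, $b\in\mathcal Z$, and let $b$ be uniformly distributed on $\mathcal Z$. Then*
$$\mathbb E\,F\geqq\mathbb E\,V_1+\dots+\mathbb E\,V_p.$$
*In particular, with generic interior points, the expected number of iterations of Algorithm 2 is at most that of Algorithm 1.*

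**Proof.** As in Theorem 4.3, it suffices to prove $\mathbb E\,V\leqq\mathbb E(F_p-F_{p-1})$.

Call $b$ *regular* if it lies in no set $A\mathcal C$ of dimension less than $m$. Almost every $b$ is regular, and we consider only faces $\mathcal C$ with $\dim A\mathcal C=m$. Every facet of $A\mathcal C$ is the image of a face of $\mathcal C$. So a regular $b\in A\mathcal C$ lies in $\operatorname{int}A\mathcal C=A(\operatorname{ri}\mathcal C)$. For regular $b$, the faces of $\mathcal X(b)$ are therefore the distinct sets $\mathcal C(b):=\mathcal C\cap\mathcal X(b)$ with $b\in A\mathcal C$. Moreover
$$L(\mathcal C(b))=L_{S(\mathcal C)},\qquad N(\mathcal C(b))=N(\mathcal C)+A^T\mathbb R^m,$$
where $N(\mathcal C)$ is taken with respect to the cube. Neither set depends on $b$. Hence neither does $\Lambda_{\mathcal C}:=\{\lambda\in\Lambda:P^T\lambda\in N(\mathcal C(b))\}$.

By (1), the statement "$\lambda$ is a node and $\mathcal G(\lambda)=\mathcal C(b)$" holds either for all regular $b\in A\mathcal C$ or for none. Let $\mathcal N$ be the finite set of pairs $(\mathcal C,\lambda)$ for which it holds and $\lambda_p>0$. From (2) and (7) we get
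$$\int_{\mathcal Z}(F_p-F_{p-1})\,db=\sum_{(\mathcal C,\lambda)\in\mathcal N}\ \sum_{B\subseteq S(\mathcal C),\,|B|=m}|\det A_B|.\tag{8}$$

Let $\mathcal V$ be the set of $m$-dimensional faces $\mathcal C'$ with $A_{S(\mathcal C')}$ nonsingular and $\dim\Lambda_{\mathcal C'}=p-1$. For regular $b$, the cells are the sets $\Lambda_{\mathcal C'}$ with $\mathcal C'\in\mathcal V$ and $b\in A\mathcal C'$. Hence
$$\int_{\mathcal Z}V\,db\leqq\sum_{\mathcal C'\in\mathcal V}|\det A_{S(\mathcal C')}|.\tag{9}$$

For $\mathcal C'\in\mathcal V$ we choose a regular $b'\in A\mathcal C'$. Let $\lambda$ be the top of $\Lambda_{\mathcal C'}$, and let $\mathcal C\supseteq\mathcal C'$ be the face for which $\mathcal C(b')$ is the optimal face of $\mathcal X(b')$ for $\lambda$. Put $B=S(\mathcal C')$. The triple $(\mathcal C,\lambda,B)$ indexes a term of (8) that equals the term of $\mathcal C'$ in (9). It remains to show that no triple is obtained twice.

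Suppose that distinct $\mathcal C',\mathcal C''\in\mathcal V$, with right-hand sides $b',b''$, give the same triple. Both are faces of $\mathcal C$ on which exactly the coordinates in $B$ vary. So there is $i\in S(\mathcal C)\setminus B$ with, say, $x_i=0$ on $\mathcal C'$ and $x_i=1$ on $\mathcal C''$. Choose $\delta$ satisfying (3) for $L=L_{S(\mathcal C)}$. Since $A_B$ is nonsingular, $L$ contains a vector $z$ with $z_i=1$, so $\delta\neq0$. Lemma 4.1, applied to $\mathcal X(b')$ and to $\mathcal X(b'')$, gives
$$\lambda+\varepsilon\delta\in\Lambda_{\mathcal C'}\quad\text{and}\quad\lambda-\varepsilon\delta\in\Lambda_{\mathcal C''}$$
for small $\varepsilon>0$. Then $\lambda$ cannot be the top of both cells. $\square$

## 8 Examples

We illustrate Theorem 4.3 and show that both of its assumptions are needed. All three examples have $p=3$.

**Example 8.1** Example 7.1 of Ehrgott et al. (2007) is a $4\times4$ assignment problem with $V=4$ and $F=9$. Inspection of the 24 assignments shows that its objectives are generic. Without the second objective, the nondominated extreme points are $(11,14)$, $(13,11)$ and $(19,10)$. If that objective is numbered last, (4) reads $9\geqq1+3+4$.

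**Example 8.2** Genericity cannot be omitted. Let $\mathcal X$ be the convex hull of the unit vectors in $\mathbb R^7$, and let
$$P=\begin{pmatrix}0&2&0&0&4&1&2\\0&0&2&4&0&2&1\\3&1&1&0&0&0&0\end{pmatrix}.$$
Then $\mathcal P$ is the set of Example 7.3 of Ehrgott et al. (2007), for which $V=7$ and $F=6$. For $\lambda=\frac13e$ five vertices of $\mathcal X$ are optimal, so $\dim\mathcal G(\lambda)=4$.

**Example 8.3** Binary variables cannot be replaced by arbitrary bounded integer variables. Let $\mathcal X$ be the convex hull of the permutations of $(1,\dots,6)$. The optimal solution is determined by the order of the six affine functions $(P^T\lambda)_i$. So the cells are cut out by the 15 lines on which two of these functions agree.

We take six generic affine functions on the plane. Their 15 lines meet in $\binom63=20$ triple points and 45 double points. We choose a generic triangle containing all these points in its interior and identify it with $\Lambda$. This defines a generic matrix $P$. Counting regions, and counting nodes at the corners, on the sides and in the interior, gives
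$$V=1+15+2\cdot20+45=101,\qquad F=3+30+(20+45)=98.$$

Table 1 lists the iteration counts obtained from Proposition 3.1.

| Example | 0/1-polytope | $P$ generic | Vertices | Facets | Primal | Dual |
|---|---|---|---|---|---|---|
| 8.1 | yes | yes | 4 | 9 | 6 | 3 |
| 8.2 | yes | no | 7 | 6 | 3 | 6 |
| 8.3 | no | yes | 101 | 98 | 95 | 100 |

Table 1: Size of $\mathcal P$ and numbers of iterations with generic interior points.
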